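# FIXED-DOMAIN ASYMPTOTICS FOR MULTIPLICATIVE MATÉRN-TYPE GAUSSIAN RANDOM FIELDS OBSERVED WITH ERROR

Claude

*Autonomous unpublished manuscript*

Loh [*Ann. Statist.* **33** (2005) 2344–2394] proved that sieve maximum likelihood is consistent for a multiplicative Matérn-type field of known smoothness $3/2$, observed exactly on a regular grid of $n^d$ points in $[0,1]^d$, $d\ge3$. We keep this grid, but allow $d\ge2$, any unknown smoothness common to all axes, and independent Gaussian measurement errors of unknown variance $\eta_n\ge0$. The field has mean zero, and its parameters are interior to a known compact rectangle. The ordinary maximum likelihood estimator of these parameters is shown to be consistent if $\eta_n=o(n^d)$; otherwise no estimator is consistent. Under the same condition the estimators of the range parameters are asymptotically normal and efficient. For a fixed positive error variance all limit laws are found with explicit constants, and the rate for the range parameters changes form at smoothness $1/(2d-2)$.

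**1. Introduction.** Gaussian random fields whose covariance is a product of one-dimensional factors are standard models for computer experiments (Sacks, Welch, Mitchell and Wynn [8]). Stein [11] recommended Matérn factors because their smoothness can be adjusted. The resulting mean-zero field $X(x)$, $x\in[0,1]^d$, has

$$\operatorname{Cov}(X(x),X(x'))=\phi^d\prod_{t=1}^d r_{a,\theta_t}(x_t-x'_t),\qquad a=2\alpha+1,\tag{1}$$

where the scale $\phi$, the smoothness $\alpha$ and the range parameters $\theta_1,\dots,\theta_d$ are positive, and

$$r_{a,\theta}(s)=\int_{\mathbb R}\frac{e^{i\omega s}\,d\omega}{(\theta^2+\omega^2)^{a/2}}=\frac{\pi^{1/2}(\theta|s|)^\alpha\mathcal K_\alpha(\theta|s|)}{2^{\alpha-1}\Gamma(\alpha+1/2)\theta^{2\alpha}}.$$

Here $\mathcal K_\alpha$ is the modified Bessel function of the second kind.

For exact observations on a lattice and $\alpha=1/2$, Ying [15] proved consistency and asymptotic normality of maximum likelihood, and van der Vaart [14] proved efficiency for $d=2$. Loh and Lam [7] treated squared exponential factors. For $\alpha=3/2$, Loh [6] inverted the covariance matrix in closed form. His main result ([6], Theorem 10) is the weak consistency of a sieve maximum likelihood estimator of $(\phi,\theta_1,\dots,\theta_d)$ when $d\ge3$. For $d=1$ the range parameter cannot be estimated consistently (see [12]).

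Measurement error changes the rates. Chen, Simpson and Ying [4] found the rate $n^{1/4}$ for $d=1$ and $\alpha=1/2$, and Tang, Zhang and Banerjee [13] studied isotropic Matérn fields with error. More recently, Simas and Wallin [9] (without error) and Castruccio [3] (with and without error) developed likelihood theory for spectral densities that decay like a single power of the frequency in all directions. That assumption fails for (1), and multiplicative models are explicitly excluded in [3].

This article studies the $N=n^d$ observations

$$X(x)+\varepsilon_x,\qquad x\in\{1/n,\dots,n/n\}^d,\quad d\ge2,$$

where the $\varepsilon_x$ are independent $N(0,\eta)$ variables, independent of $X$. The variance $\eta=\eta_n\ge0$ may depend on $n$ and may be zero. Let $Y$ be the vector of observations divided by $\sqrt N$, and let $R_{a,\theta}$ be the $n\times n$ matrix with entries $n^{-1}r_{a,\theta}((i-j)/n)$. The covariance matrix of $Y$ and the log-likelihood $\ell_n$ are given by

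$$\Sigma=\phi^d\bigotimes_{t=1}^dR_{a,\theta_t}+\delta I,\qquad\delta=\eta/N,$$

$$2\ell_n=-N\log(2\pi)-\log|\Sigma|-Y^\top\Sigma^{-1}Y.$$

As in [6], we assume known bounds on the parameters of the field: $(\phi,\alpha,\theta_1,\dots,\theta_d)$ is interior to a known compact rectangle $\Omega\subset(0,\infty)^{d+2}$. The maximum likelihood estimator $(\hat\phi,\hat\alpha,\hat\theta_1,\dots,\hat\theta_d,\hat\eta)$ is any measurable maximizer of $\ell_n$ over $\Omega\times[0,\infty)$. No sieve is used.

We prove that $(\hat\phi,\hat\alpha,\hat\theta_1,\dots,\hat\theta_d)$ is consistent, and that the $\hat\theta_t$ are asymptotically normal and efficient, whenever $\eta_n=o(n^d)$. This condition is also necessary. If $\eta>0$ is fixed, the reciprocal of the asymptotic variance of $\hat\theta_t$ has order

$$n^{d-1}\quad\text{if }\alpha\le\frac1{2d-2},\qquad\quad n^{d/(2\alpha+1)}(\log n)^{d-2}\quad\text{if }\alpha>\frac1{2d-2}.$$

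REMARK. When $\eta>0$, the matrix $\Sigma$ is not a Kronecker product, so inverting the one-dimensional factors as in [6, 15] no longer gives the likelihood. Our proofs rest on two trace inequalities instead.

Section 2 proves these inequalities, and Section 3 derives approximations from them. Section 4 bounds from below the separation between the distributions at two parameter values. Section 5 evaluates the Fisher information, and Section 6 studies the likelihood ratio. The main results are Theorems 7 and 8 and their corollaries in Section 7. Appendix A contains three lemmas, and Appendix B computes the constants for a fixed error variance.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, on the frequency or on the parameter value at which the likelihood is evaluated. We write $f\asymp g$ if $cg\le f\le Cg$, and $f\sim g$ if $f/g\to1$. Estimates involving constants are asserted for sufficiently large $n$.

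**2. Trace inequalities.** Let $1\le k\le d$. Identify the torus $\mathbb T^k=(\mathbb R/2\pi n\mathbb Z)^k$ with $[-\pi n,\pi n)^k$, and give it the measure $d\mu=(2\pi)^{-k}d\omega$, which has mass $n^k$. Convolutions are taken with respect to $\mu$. Put

$$\langle\omega_t\rangle=\max(1,|\omega_t|/\pi),\qquad\Pi(\omega)=\prod_{t=1}^k\langle\omega_t\rangle,\qquad\beta(\omega)=\sum_{t=1}^k\langle\omega_t\rangle^{-1}.$$

A *symbol* is a continuous, real, even function on $\mathbb T^k$. Let $e_\omega$ be the vector with entries $n^{-k/2}e^{i\omega\cdot x}$, $x\in\{1/n,\dots,n/n\}^k$. For symbols $H$ and $F>0$ define the real symmetric matrices

$$T(H)=\int H(\omega)e_\omega e_\omega^*\,d\mu,\qquad A(H,F)=T(F)^{-1/2}T(H)T(F)^{-1/2}.$$

Then $T(1)=I$, and products of one-dimensional symbols correspond to Kronecker products. Also $R_{a,\theta}=T(g_{a,\theta})$, where

$$g_{a,\theta}(\omega)=2\pi\sum_{j\in\mathbb Z}\{\theta^2+(\omega+2\pi nj)^2\}^{-a/2}.$$

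Let $\|\cdot\|_p$ be the $\ell^p$ norm of the singular values. Since $T$ preserves order, $\|A(H,F)\|_\infty\le\sup|H|/F$.

For a smooth, real, compactly supported function $\chi$ on $\mathbb R^k$, set

$$\chi_n(\omega)=n^{-k}\sum_{x\in\mathbb Z^k/n}\chi(x)e^{-i\omega\cdot x},\qquad K_\chi=|\chi_n|^2.$$

Poisson summation and Parseval's identity give

$$K_\chi(\omega)\le C_j(1+|\omega|)^{-j}\ \text{ on }\mathbb T^k\text{ for every }j,\qquad s_\chi:=\int K_\chi\,d\mu\to\int\chi^2dx.\tag{2}$$

The first inequality below is a discrete form of the argument behind the equivalence criterion of Skorokhod and Yadrenko [10]. The second uses tapered waves, which are also used for lower bounds in [2].

THEOREM 1. *Let $\psi$ and $\chi$ be smooth, real and compactly supported. Suppose that $\psi=1$ on $[0,1]^k$, and that $0\le\chi\le1$, $\chi$ is supported in $(0,1)^k$ and $s_\chi>0$. Then for all symbols $H$ and $F>0$, and $1\le p<\infty$,*

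$$\|A(H,F)\|_p^p\le\int|H/F|^p\,F\,(F^{-1}*K_\psi)\,d\mu,\qquad\|A(H,F)\|_2^2\ge\int\frac{(H*K_\chi)^2}{F^2*K_\chi}\,d\mu.$$

PROOF. Write $A=A(H,F)$. Choose a basis $(v_j)$ that is orthonormal for the quadratic form $T(F)$ and diagonalizes the form $T(H)$. The functions $\hat v_j(\omega)=e_\omega^*v_j$ are orthonormal in $L^2(F\,d\mu)$, and the eigenvalues of $A$ are $\int(H/F)|\hat v_j|^2F\,d\mu$. By Jensen's inequality,

$$\|A\|_p^p\le\int|H/F|^pF\sum_j|\hat v_j|^2\,d\mu.$$

Since $\psi=1$ on the grid, $\hat v_j=\hat v_j*\psi_n$. Thus $\hat v_j(\omega)$ is the inner product in $L^2(F\,d\mu)$ of $\hat v_j$ with $\overline{\psi_n(\omega-\cdot)}/F$. Bessel's inequality gives $\sum_j|\hat v_j|^2\le F^{-1}*K_\psi$, which proves the first assertion.

Next let $\tilde e_\omega$ be $e_\omega$ with its $x$th entry multiplied by $\chi(x)$. Then

$$\tilde e_\omega^*T(H)\tilde e_\omega=(H*K_\chi)(\omega),\qquad\int\tilde e_\omega\tilde e_\omega^*\,d\mu\le I,\qquad|T(F)\tilde e_\omega|^2\le(F^2*K_\chi)(\omega).$$

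The last relation is again Bessel's inequality, because the entries of $T(F)v$ are Fourier coefficients of $F\hat v$. For a symbol $f$ put

$$Q=T(F)^{1/2}\Big(\int f(\omega)\,\tilde e_\omega\tilde e_\omega^*\,d\mu\Big)T(F)^{1/2}.$$

Then $\operatorname{tr}(AQ)=\int f\,(H*K_\chi)\,d\mu$. Using $2f(\omega)f(\omega')\le f(\omega)^2+f(\omega')^2$, we also obtain

$$\|Q\|_2^2=\iint f(\omega)f(\omega')\,|\tilde e_{\omega'}^*T(F)\tilde e_\omega|^2\,d\mu\,d\mu\le\int f^2\,(F^2*K_\chi)\,d\mu.$$

Now apply $\|A\|_2^2\ge2\operatorname{tr}(AQ)-\|Q\|_2^2$ with $f=(H*K_\chi)/(F^2*K_\chi)$. □

Call a positive function $F$ on $\mathbb T^k$, possibly depending on $n$ and on parameters, *tempered* if $F(\omega+h)\le C(1+|h|)^CF(\omega)$ for all $\omega,h$. Each $\langle\omega_t\rangle$ is tempered. The property is preserved by sums, products, minima, fixed real powers and multiplication by arbitrary positive numbers. By (2), a tempered $F$ satisfies $F*K_\chi\asymp F$.

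Fix one $\chi$ as in Theorem 1 that is a product of $k$ copies of a function of one variable, and write $\bar H=(H*K_\chi)/s_\chi$. For tempered $F$, Theorem 1 yields

$$\|A(H,F)\|_p^p\le C\int|H/F|^p\,d\mu,\qquad\|A(H,F)\|_2^2\ge c\int(\bar H/\bar F)^2\,d\mu.\tag{3}$$

**3. Asymptotic approximations.** The two bounds of Theorem 1 agree asymptotically when frequencies near the coordinate hyperplanes are negligible.

THEOREM 2. *Let $F>0$ and $H$ be continuously differentiable symbols, and let $F$ and $E$ be tempered. Suppose that*

$$|H|\le CEF,\quad|\nabla F|\le C\beta F,\quad|\nabla H|\le C\beta EF,\quad\int E^2d\mu\le C,\quad\int\beta E^2d\mu\to0.$$

*Then $\|A(H,F)\|_2^2=\int(H/F)^2d\mu+o(1)$.*

PROOF. Take any fixed $\chi,\psi$ as in Theorem 1. Since $\beta$, $E$ and $F$ are tempered, the mean value theorem and (2) give

$$H*K_\chi=s_\chi H+O(\beta EF),\quad F^2*K_\chi=F^2\{s_\chi+O(\beta)\},\quad F(F^{-1}*K_\psi)=s_\psi+O(\beta).$$

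Also $F^2*K_\chi\asymp F^2$ and $\beta\le k$. Hence Theorem 1 implies

$$s_\chi\int(H/F)^2d\mu-o(1)\le\|A(H,F)\|_2^2\le s_\psi\int(H/F)^2d\mu+o(1).$$

The integral is bounded, and $\int\chi^2$ and $\int\psi^2$ can be chosen arbitrarily close to one. □

*From now on, except in Theorem 8, we assume $\eta_n=o(n^d)$, that is, $\delta\to0$.* Define

$$L=\min(\delta^{-1/a},N),\qquad L_k=\min(L,n^k),\qquad M_k=L_k\Big\{1+\min\Big(\log L_k,\log\frac{n^k}{L_k}\Big)\Big\}^{k-1},\tag{4}$$

with $L=N$ if $\delta=0$, and put $M_0=1$, $M=M_d$ and $m=M_{d-1}$. Note that $L\to\infty$. The field is visible above the error at frequencies with $\Pi\le L$, and $M_k$ is the order of the measure of this set in $\mathbb T^k$. By Lemma A.2, $m\to\infty$ and $m/M\to0$. We also write

$$\xi=\Pi/L,\qquad w=\min(1,\xi^{-1}),\qquad q(s)=\min(s^{-1/5},s^{-1}).$$

Tildes mark the parameter value at which the likelihood is evaluated. Put

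$$b=\tilde a-a,\qquad u=d\log(\tilde\phi/\phi)-b\log L,\qquad y=L^a(\tilde\delta-\delta),\qquad\vartheta_t=\tilde\theta_t-\theta_t,$$

$$z=(\sqrt M\,u,\ \sqrt M\,b,\ \sqrt N\,y,\ \sqrt m\,\vartheta_1,\dots,\sqrt m\,\vartheta_d)\in\mathbb R^{d+3}.\tag{5}$$

The true value is $z=0$. Subtracting $b\log L$ is the usual way to remove the collinearity between scale and smoothness; see [1, 3, 9]. The covariance matrix at $z$ is $\Sigma_z=L^{-a}T(F_z)$, where

$$F_z=G_z+v+y,\qquad G_z=\phi^de^uL^{\tilde a}\prod_{t=1}^dg_{\tilde a,\tilde\theta_t}(\omega_t),\qquad v=L^a\delta.$$

We have $0\le v\le1$, with $v=1$ if $L<N$. By Lemma A.1, $G_z\asymp e^u\xi^{-\tilde a}$. Since $v+y\ge0$, the symbol $F_z$ is tempered.

Let $\mathcal Z_n$ be the rectangle of those $z$ for which $|u|\le C_0\log L$, $0\le\tilde\delta\le1$, and $\tilde\alpha,\tilde\theta_1,\dots,\tilde\theta_d$ obey the bounds of $\Omega$. The constant $C_0\ge a$ is chosen so that $\mathcal Z_n$ covers all of $\Omega$ when $\tilde\delta\le1$. On $\mathcal Z_n$,

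$$|z|\le CL+|z_3|\le CN^{a+1}.\tag{6}$$

PROPOSITION 1. *For each multi-index $\gamma\ne0$, the function $h_\gamma=\partial_z^\gamma F_z/F_z$ satisfies*

$$\int h_\gamma^2\,d\mu\le C(1+|z|)^Cm^{1-|\gamma|}\qquad\forall\,z\in\mathcal Z_n.$$

*Moreover, $\sup_\omega|h_\gamma|\to0$ uniformly over bounded sets of $z$.*

PROOF. Suppose first that $L=N$ or $y\ge-1/2$. If $L=N$, then $\xi\le1$, and otherwise $F_z\ge1/2$. In both cases $G_z/F_z\le Ce^{|u|}\min(1,\xi^{-\tilde a})$. As $\tilde a>1$ is bounded away from one, for each $j$ we have

$$\frac{G_z(1+|\log\xi|)^j}{F_z}\le Ce^{|u|}q(\xi),\qquad\frac{G_z}{F_z}\le Ce^{|u|}w,\qquad\frac1{F_z}\le Ce^{|u|}.\tag{7}$$

By Lemma A.1, a derivative of $G_z$ of order $j\ge1$ in $(u,b,\vartheta)$ is $O((1+|\log\xi|)^jG_z)$, and it is $O(\beta G_z)$ if it involves only $\vartheta$. Writing $h_i=\partial_{z_i}F_z/F_z$, we get

$$|h_1|+|h_2|\le\frac{Ce^{|u|}q(\xi)}{\sqrt M},\qquad|h_3|\le\frac{Ce^{|u|}}{\sqrt N},\qquad|h_{3+t}|\le\frac{Ce^{|u|}\beta w}{\sqrt m}.\tag{8}$$

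If $|\gamma|\ge2$, then $h_\gamma$ vanishes when $\gamma$ involves $z_3$. Otherwise it obeys the first or the third bound in (8) with an extra factor $m^{(1-|\gamma|)/2}$.

Furthermore $e^{|u|}\le C(1+|z|)^{2C_0}$, because $|u|>1$ implies $|z|\ge\sqrt L$. Both assertions now follow from Lemma A.2 and $q(\xi)\le L^{1/5}$.

If $L<N$ and $y<-1/2$, then $|z|\ge\sqrt N/2$. In this case $G_z\ge cN^{-C}$ gives $|h_\gamma|\le CN^C$, which suffices. □

**4. Separation.** Let $D(z)=\|A(F_z-F_0,F_z+F_0)\|_2^2$. This quantity controls the Hellinger affinity between the distributions at $z$ and at $0$. The next theorem is the key estimate. The difficulty is that a change in $\theta_t$ is visible on a set of measure of order $m$, while changes in the other parameters are visible on much larger sets.

THEOREM 3. *For all $z\in\mathcal Z_n$, $D(z)\ge c\min(|z|^2,|z|^{1/(C_0+1)})$.*

PROOF. By (3), $D(z)\ge c\int\Delta^2d\mu$, where

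$$\Delta=\frac{|\bar F_z-\bar F_0|}{\bar F_z+\bar F_0}\ge\frac13\min\Big(1,\Big|\frac{\bar F_z}{\bar F_0}-1\Big|\Big),\qquad\bar F_z=\bar G_z+v+y.$$

The function $\bar G_z$ is $G_z$ with each factor $g$ replaced by $\bar g$. Lemma A.1 and the mean value theorem give $\bar G_z\asymp e^u\xi^{-\tilde a}$ and

$$\log\frac{\bar G_z}{\bar G_0}=u+b\sigma-\sum_t\vartheta_t\kappa_t,\qquad\sigma=-\log\xi+O(1),\quad\kappa_t\asymp\langle\omega_t\rangle^{-2}.\tag{9}$$

The functions $\sigma$ and $\kappa_t$ depend on $z$, but these bounds do not.

Let $S_0=\{\Pi\ge N/2\}$. Then $\mu(S_0)\ge cN$, and on $S_0$ we have $\xi\ge1/2$ and $\bar F_0\le C$. Hence there is $C_1\ge1$ such that $y>C_1$ implies $\Delta\ge1/3$ on $S_0$. In that case $D(z)\ge cN$, and the theorem follows from (6). Since $y\ge-1$, we may assume $|y|\le C_1$.

Choose $\epsilon_0\in(0,1)$ so that $C_1/\bar G_0\le1/2$ on $\{\xi\le\epsilon_0\}$. On this set $\bar G_0/\bar F_0\ge c$, and we can write $1-y/\bar G_0=e^{-y\tau}$ with $\tau\asymp\xi^a$. The identity

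$$\frac{\bar F_z}{\bar F_0}-1=\frac{\bar G_0}{\bar F_0}\Big(\frac{\bar G_z}{\bar G_0}-e^{-y\tau}\Big)$$

then shows that

$$\Delta\ge c\min\Big(1,\Big|u+b\sigma+y\tau-\sum_t\vartheta_t\kappa_t\Big|\Big)\qquad\text{on }\{\xi\le\epsilon_0\}.\tag{10}$$

Let $\rho=(u^2+b^2+y^2)^{1/2}$. We claim that

$$D(z)\ge c\min(M,\ M\rho^2+m|\vartheta|^2).\tag{11}$$

CASE 1. Suppose $m|\vartheta|^2\le M\rho^2$. For $0<\epsilon<\epsilon_0$ let $S_i=\{\epsilon^i/2\le\xi\le\epsilon^i\}$, $i=1,2,3$. Pick any point in each $S_i$, and let $\sigma_i,\tau_i$ be the values of $\sigma,\tau$ there. For small $\epsilon$, the matrix with rows $(1,\sigma_i,\tau_i)$ has determinant

$$\tau_1(\sigma_3-\sigma_2)-\tau_2(\sigma_3-\sigma_1)+\tau_3(\sigma_2-\sigma_1)\ge(c\epsilon^a-C\epsilon^{2a})\log(1/\epsilon).$$

Fix $\epsilon$ so that the right-hand side is positive. The matrix then has a bounded inverse, so $\max_i|u+b\sigma_i+y\tau_i|\ge c\rho$. The three points were arbitrary. Therefore $|u+b\sigma+y\tau|\ge c\rho$ throughout at least one of the sets $S_i$.

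By Lemma A.2 this set has measure at least $cM$. Remove from it the points with $\langle\omega_t\rangle\le(M/m)^{1/2}$ for some $t$. At these points the other $d-1$ coordinates satisfy $\Pi\le L$, so the measure removed is $O((M/m)^{1/2}m)=o(M)$. On the remainder,

$$\Big|\sum_t\vartheta_t\kappa_t\Big|\le C|\vartheta|m/M\le C\rho(m/M)^{1/2}.$$

Since $m/M\to0$, (10) gives $D(z)\ge cM\min(1,\rho^2)$.

CASE 2. Suppose $m|\vartheta|^2>M\rho^2$. By symmetry we may take $|\vartheta_1|=\max_t|\vartheta_t|$. By Lemma A.2, the set

$$\{|\omega_1|\le\pi,\quad\epsilon_0L_{d-1}/2\le\Pi\le\epsilon_0L_{d-1}\}$$

has measure at least $cm$. Remove the points with $\langle\omega_t\rangle\le(m/M_{d-2})^{1/2}$ for some $t\ge2$. They have measure $O((mM_{d-2})^{1/2})=o(m)$. On the remainder $\kappa_1\ge c$ and $\kappa_t=o(1)$ for $t\ge2$, so $|\sum_t\vartheta_t\kappa_t|\ge c|\vartheta|$. Since $L/L_{d-1}\le M/m$, we also have there

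$$|u+b\sigma+y\tau|\le C\rho\{1+\log(M/m)\}\le C|\vartheta|(m/M)^{1/2}\{1+\log(M/m)\}=o(|\vartheta|).$$

As $\vartheta$ is bounded, (10) gives $D(z)\ge cm|\vartheta|^2$. This proves (11).

It remains to give $y$ its correct weight $N$. Suppose first that $|u|\le1$. Then $\rho$ is bounded, and (11) gives $D(z)\ge c(M\rho^2+m|\vartheta|^2)$. On $S_0$ we have $\bar F_z+\bar F_0\le C$, and (9) gives

$$|\bar G_z-\bar G_0|\le\max(\bar G_z,\bar G_0)\,|\log(\bar G_z/\bar G_0)|\le C\{\rho\,q(\xi)+|\vartheta|\beta w\}.$$

Thus $|y|\le C\{\Delta+\rho\,q(\xi)+|\vartheta|\beta w\}$ on $S_0$. Squaring, integrating and using Lemma A.2, we get $Ny^2\le CD(z)$. Hence $D(z)\ge c|z|^2$.

Suppose finally that $|u|>1$. Then (11) gives $D(z)\ge cM\ge cL$. By (6), this suffices if $|z_3|\le L^{C_0+1}$. If $|z_3|>L^{C_0+1}$, then on $S_0$

$$\bar G_z+\bar G_0\le Ce^{|u|}/\xi\le CL^{C_0+1}/N\le C|y|/\sqrt N.$$

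Therefore $\Delta\ge c|y|$ on $S_0$, and $D(z)\ge cz_3^2\ge c|z|^2$ by (6). □

**5. Fisher information.** Let $A_i=A(\partial_{z_i}F_z|_{z=0},F_0)$. The Fisher information matrix for $z$ at the true value is $\mathcal I_n=(\tfrac12\operatorname{tr}(A_iA_j))_{i,j}$. With the functions $h_i$ of (8) evaluated at $z=0$, put

$$W_n=\Big(\frac12\int_{\mathbb T^d}h_ih_j\,d\mu\Big)_{1\le i,j\le3}.$$

The information on $\theta_t$ comes from bounded values of $\omega_t$, where Theorem 2 does not apply. That coordinate has to be treated exactly. Let $\mathsf R_t$ and $\dot{\mathsf R}_t$ be the integral operators on $L^2[0,1]$ with kernels $r_{a,\theta_t}(x-x')$ and $\partial_{\theta_t}r_{a,\theta_t}(x-x')$. Define

$$J_t(s)=\tfrac12\operatorname{tr}\big[\{(\mathsf R_t+sI)^{-1}\dot{\mathsf R}_t\}^2\big]\quad(s>0),\qquad J_t(0)=\lim_{s\downarrow0}J_t(s),$$

$$V_t=\int_{\mathbb T^{d-1}}J_t(\delta/G^{(t)})\,d\mu,\qquad G^{(t)}=\phi^d\prod_{l\ne t}g_{a,\theta_l}(\omega_l).\tag{12}$$

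Lemma A.3 shows that $0<J_t(0)<\infty$.

THEOREM 4. *The eigenvalues of $\mathcal I_n$ are bounded away from zero and infinity, and*

$$\mathcal I_n=\operatorname{diag}(W_n,V_1/m,\dots,V_d/m)+o(1).$$

*In particular, $V_t\asymp m$, and the Fisher information for $\theta_t$ is asymptotic to $V_t$.*

PROOF. The upper bound follows from (3) and Proposition 1. If $z_3\ge0$, then for fixed $n$, $D(sz)/s^2\to z^\top\mathcal I_nz/2$ as $s\downarrow0$. Theorem 3 gives $z^\top\mathcal I_nz\ge c|z|^2$. Replacing $z$ by $-z$ covers $z_3<0$.

For the leading $3\times3$ block, apply Theorem 2 with $F=F_0$, with $H$ a fixed linear combination of $h_1F_0$, $h_2F_0$ and $h_3F_0$, and with $E=M^{-1/2}q(\xi)+N^{-1/2}$. The pointwise conditions follow from (7) and Lemma A.1, and $\int E^2d\mu\le C$ by Lemma A.2. Clearly $\int\beta\,d\mu=o(N)$. Since $q(\xi)^2\le w\{q(\xi)+q(\xi)^2\}$, the Cauchy–Schwarz inequality and Lemma A.2 give

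$$\int\beta\,q(\xi)^2d\mu\le C(mM)^{1/2}=o(M).$$

So Theorem 2 applies, and by polarization the block equals $W_n+o(1)$.

For $i\le3$, Hölder's inequality for matrices, (3), (8) and Lemma A.2 give

$$|\operatorname{tr}(A_iA_{3+t})|\le\|A_i\|_4\|A_{3+t}\|_{4/3}\le CM^{-1/4}m^{1/4}\to0.$$

Next consider two different range parameters, say $\theta_1$ and $\theta_2$. Write $R_t=R_{a,\theta_t}$, $\dot R_t=\partial_{\theta_t}R_t$ and $Q_t=R_t^{-1/2}\dot R_tR_t^{-1/2}$. By (3) and Lemma A.1, $\|Q_t\|_1\le C$ and $\|R_t\|_\infty\le C$.

Use the product of eigenbases of the $R_t$, indexed by $\mathbf j=(j_1,\dots,j_d)$, and let $\lambda_{\mathbf j}$ be the eigenvalues of $\phi^d\bigotimes_tR_t$. An entry of $\partial_{\theta_t}\Sigma$ vanishes unless its two indices agree outside position $t$. Consequently,

$$m\operatorname{tr}(A_4A_5)=\sum_{\mathbf j}(Q_1)_{j_1j_1}(Q_2)_{j_2j_2}\Big(\frac{\lambda_{\mathbf j}}{\lambda_{\mathbf j}+\delta}\Big)^2.$$

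For $d=2$ this is $O(1)$. For $d\ge3$ put $G'=\prod_{t\ge3}g_{a,\theta_t}(\omega_t)$, so that $G'/(G'+\delta)\le Cw$ on $\mathbb T^{d-2}$. The sum of the last factor over $j_3,\dots,j_d$ is then at most $C\|A(G',G'+\delta)\|_2^2\le CM_{d-2}$. In both cases $\operatorname{tr}(A_4A_5)=O(M_{d-2}/m)\to0$.

Finally, let $\lambda'_j$ be the eigenvalues of $T(G^{(t)})$. Diagonalize all factors except the $t$th. With $J_{t,n}$ and $\nu_t$ as in Lemma A.3, we obtain

$$m(\mathcal I_n)_{3+t,3+t}=\sum_jJ_{t,n}(\delta/\lambda'_j)\sim\sum_jJ_t(\delta/\lambda'_j)=\int\|A(\lambda G^{(t)},\lambda G^{(t)}+\delta)\|_2^2\,\nu_t(d\lambda).$$

For fixed $\lambda$, apply Theorem 2 on $\mathbb T^{d-1}$ with $F=\lambda G^{(t)}+\delta$, $H=m^{-1/2}\lambda G^{(t)}$ and $E=m^{-1/2}w$. Its conditions hold by Lemmas A.1 and A.2; in particular, $\int\beta w^2d\mu\le C(mM_{d-2})^{1/2}=o(m)$. Thus

$$\|A(\lambda G^{(t)},\lambda G^{(t)}+\delta)\|_2^2=\int\Big(\frac{\lambda G^{(t)}}{\lambda G^{(t)}+\delta}\Big)^2d\mu+o(m).$$

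The squared norm and the integral are both at most $Cm$, uniformly for bounded $\lambda$. Integrating with respect to $\nu_t$ and using dominated convergence gives $V_t+o(m)$. □

**6. The likelihood ratio.** Let $Z_n(z)$ be the likelihood at $z$ divided by the likelihood at $0$. We follow the scheme of Ibragimov and Has'minskii [5], which combines a tail bound for $Z_n$ with a local expansion. If a box $\mathcal B\subset\mathbb R^{d+3}$ has sides of length at least one, every smooth $f$ satisfies

$$\sup_{\mathcal B}|f|\le\sum_{\gamma\in\{0,1\}^{d+3}}\int_{\mathcal B}|\partial^\gamma f|\,dz.\tag{13}$$

This follows by iterating the one-dimensional inequality $\sup|f|\le\int|f|+\int|f'|$.

THEOREM 5. *For all $s\ge1$,*

$$P\Big\{\sup_{z\in\mathcal Z_n,\ |z|\ge s}Z_n(z)\ge1\Big\}\le C\exp(-cs^c).$$

PROOF. Let $\lambda_j$ be the eigenvalues of $A(F_z-F_0,F_z+F_0)$. Diagonalizing the two covariance matrices simultaneously gives

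$$\mathbb EZ_n(z)^{1/2}=\prod_j(1-\lambda_j^2)^{1/4}\le e^{-D(z)/4}.$$

Put $Q_\gamma=A(\partial_z^\gamma F_z,F_z)$ for $\gamma\neq0$. By (3) and Proposition 1, $\|Q_\gamma\|_2\le C(1+|z|)^C$. Under the distribution with parameter $z$, the vector $U=\Sigma_z^{-1/2}Y$ is standard normal. Differentiating the log-likelihood shows that

$$\partial^\gamma\log Z_n(z)-\tfrac12(U^\top Q_\gamma U-\operatorname{tr}Q_\gamma)$$

is a fixed linear combination of terms $U^\top QU$ and $\operatorname{tr}Q$, where $Q$ is a product of at least two matrices $Q_{\gamma'}$. For such a product, $\|Q\|_1\le C(1+|z|)^C$.

The $L^p$ norm of $U^\top QU$ is at most $C_p\|Q\|_1$, and that of $U^\top Q_\gamma U-\operatorname{tr}Q_\gamma$ is at most $C_p\|Q_\gamma\|_2$. Hence, under the parameter $z$, each moment of $\partial^\gamma\log Z_n(z)$ is bounded by $C(1+|z|)^C$.

Now $\partial^\gamma Z_n^{3/4}=Z_n^{3/4}P_\gamma$, where $P_\gamma$ is a fixed polynomial in these derivatives and $P_0=1$. By the Cauchy–Schwarz inequality,

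$$\mathbb E|\partial^\gamma Z_n^{3/4}|\le(\mathbb EZ_n^{1/2})^{1/2}(\mathbb EZ_nP_\gamma^2)^{1/2}\le C(1+|z|)^Ce^{-D(z)/8}.$$

Partition $\mathcal Z_n$ into boxes with side lengths in $[1,2]$, and apply (13) to $Z_n^{3/4}$ on those boxes that meet $\{|z|\ge s\}$. By Markov's inequality, the probability in question is at most

$$C\int_{z\in\mathcal Z_n,\ |z|\ge s-2\sqrt{d+3}}(1+|z|)^Ce^{-D(z)/8}\,dz.$$

Theorem 3 completes the proof. □

THEOREM 6. *Let $\zeta_n$ be the score for $z$ at $z=0$. Then $\mathcal I_n^{-1/2}\zeta_n\to N(0,I)$ in distribution, and*

$$\log Z_n(z)=z^\top\zeta_n-\tfrac12z^\top\mathcal I_nz+o_P(1)$$

*uniformly over $z\in\mathcal Z_n\cap[-s,s]^{d+3}$, for each fixed $s\ge1$.*

PROOF. With $U=\Sigma^{-1/2}Y$ we have $\zeta_{n,i}=\tfrac12(U^\top A_iU-\operatorname{tr}A_i)$. By Proposition 1, $\|A_i\|_\infty\to0$. A linear combination of the scores with bounded coefficients is therefore a weighted sum of independent centered $\chi^2_1$ variables whose largest weight tends to zero. Theorem 4 and Lyapunov's theorem give the first assertion.

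On the box, Proposition 1 shows that $F_z/F_0\to1$ uniformly. Let $A_z=A(F_z-F_0,F_0)$. By (3) and Proposition 1, $A_z$ and its derivatives have $\|\cdot\|_\infty=o(1)$ and $\|\cdot\|_2=O(1)$. Its derivatives of order two or more have $\|\cdot\|_2=o(1)$. It follows that

$$\Xi_z=I-(I+A_z)^{-1}-\sum_iz_iA_i=\Big(A_z-\sum_iz_iA_i\Big)-A_z^2(I+A_z)^{-1}$$

and each of its derivatives have $\|\cdot\|_2=o(1)$, uniformly on the box. We have the identity

$$2\log Z_n(z)=2z^\top\zeta_n+(U^\top\Xi_zU-\operatorname{tr}\Xi_z)+\operatorname{tr}\{I-(I+A_z)^{-1}-\log(I+A_z)\}.$$

By (13), the supremum of the absolute value of the middle term has expectation $o(1)$. The last term is $-\tfrac12\|A_z\|_2^2+o(1)=-z^\top\mathcal I_nz+o(1)$. □

**7. Maximum likelihood estimation.** The estimator exists, since $\ell_n$ is continuous and tends to $-\infty$ uniformly over $\Omega$ as $\tilde\eta\to\infty$. Let $\hat z$ be its image under (5). Recall that $L$, $M=M_d$ and $m=M_{d-1}$ are defined in (4), and $V_t$ in (12).

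THEOREM 7. *Let $d\ge2$, let $(\phi,\alpha,\theta_1,\dots,\theta_d)$ be interior to $\Omega$, and let $0\le\eta_n=o(n^d)$.*

(i) *The estimator $(\hat\phi,\hat\alpha,\hat\theta_1,\dots,\hat\theta_d)$ is consistent, with*

$$\hat\phi-\phi=O_P(M^{-1/2}\log L),\qquad\hat\alpha-\alpha=O_P(M^{-1/2}),\qquad\hat\theta_t-\theta_t=O_P(m^{-1/2}).$$

*It is strongly consistent if $\eta_n=O(n^{d-\epsilon})$ for some $\epsilon>0$.*

(ii) *The vector $(V_t^{1/2}(\hat\theta_t-\theta_t))_{1\le t\le d}$ converges in distribution to $N(0,I)$.*

(iii) *If also $\eta_nn^{d(2\alpha+1/2)}\to\infty$, then $\hat z=\mathcal I_n^{-1}\zeta_n+o_P(1)$, and $\mathcal I_n^{1/2}\hat z\to N(0,I)$ in distribution.*

*If $\alpha$, $\eta_n$ or both are known and held fixed, the same statements hold with the corresponding coordinates deleted. If $\eta_n$ is known, the extra condition in* (iii) *is not needed.*

PROOF. At every parameter value in $\Omega\times[0,\infty)$,

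$$2\frac{\partial\ell_n}{\partial\tilde\delta}=|\Sigma_z^{-1}Y|^2-\operatorname{tr}\Sigma_z^{-1}\le\frac{|Y|^2}{\tilde\delta^2}-\frac N{C+\tilde\delta}.$$

This is negative for all $\tilde\delta\ge1$ if $|Y|^2<N/(C+1)$. Since $\|\Sigma\|_\infty\le C$ and $\operatorname{tr}\Sigma=o(N)$, we have $\mathbb Ee^{c|Y|^2}=e^{o(N)}$ for small $c$. Hence $P(\hat z\notin\mathcal Z_n)\le e^{-cN}$. As $Z_n(\hat z)\ge1$, Theorem 5 yields

$$P(|\hat z|\ge s)\le C\exp(-cs^c)+e^{-cN}\qquad\forall\,s\ge1.\tag{14}$$

Thus $\hat z=O_P(1)$, which gives the rates in (i). They tend to zero because $M\ge L$ and $m\ge L^{1/2}$. If $\eta_n=O(n^{d-\epsilon})$, then $L\ge n^c$. Strong consistency follows from (14) with $s=L^{1/8}$ and the Borel–Cantelli lemma.

Within any fixed ball, the admissible values of $z$ are eventually those in the half-space $\{z_3\ge-v\sqrt N\}$. Let $z^*$ maximize

$$\Phi(z)=z^\top\zeta_n-\tfrac12z^\top\operatorname{diag}(W_n,V_1/m,\dots,V_d/m)\,z$$

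over this half-space. By Theorem 4, $z^*=O_P(1)$, and $\Phi(z^*)-\Phi(z)\ge c|z-z^*|^2$ on the half-space. Theorems 4 and 6 and the definition of $\hat z$ give $\Phi(\hat z)\ge\Phi(z^*)-o_P(1)$. Hence $\hat z=z^*+o_P(1)$.

The constraint affects only the first block of $\Phi$. Therefore $z^*_{3+t}=m\zeta_{n,3+t}/V_t$, and

$$V_t^{1/2}(\hat\theta_t-\theta_t)=(V_t/m)^{-1/2}\zeta_{n,3+t}+o_P(1).\tag{15}$$

Part (ii) follows from Theorems 4 and 6.

Since $v=\min(1,\eta_nN^{2\alpha})$, the condition in (iii) means that $v\sqrt N\to\infty$. The constraint is then inactive with probability tending to one, which proves (iii). If $\alpha$ or $\eta_n$ is known, the same argument applies on the slice $z_2=0$ or $z_3=0$. On the latter slice there is no constraint. □

REMARK. By Theorems 4 and 6, the submodel in which only $\theta_1,\dots,\theta_d$ are unknown is locally asymptotically normal, with normalizations $V_t^{-1/2}$ and identity information. Expansion (15) says that the $\hat\theta_t$ are efficient in the sense of Hájek and Le Cam (see [5], Chapter II), even for that submodel. Nothing is lost by not knowing $\phi$, $\alpha$ and $\eta_n$. This includes the boundary case $\eta_n=0$.

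The condition on $\eta_n$ cannot be weakened.

THEOREM 8. *If $\limsup_n\eta_n/n^d>0$, then none of $\phi,\alpha,\theta_1,\dots,\theta_d$ has an estimator that is consistent throughout the interior of its range, even if $\eta_n$ and all the other parameters are known.*

PROOF. Let $\Sigma$ and $\tilde\Sigma$ correspond to two parameter values that differ only in the coordinate in question. The entries of $\Sigma-\tilde\Sigma$ are $O(1/N)$, so $\|\Sigma-\tilde\Sigma\|_2\le C$. Since $s-1-\log s\le(s-1)^2/s$ for $s>0$, twice the Kullback–Leibler divergence is at most

$$\operatorname{tr}\{\Sigma^{-1}(\Sigma-\tilde\Sigma)\tilde\Sigma^{-1}(\Sigma-\tilde\Sigma)\}\le C\delta^{-2}.$$

This is bounded along a subsequence. A consistent estimator would give events whose probabilities tend to one under the first value and to zero under the second. That would force the divergence to infinity. □

A second, lower threshold determines when the error costs nothing in the estimation of the ranges.

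COROLLARY 1. *Under the assumptions of Theorem 7, $V_t\sim J_t(0)n^{d-1}$ if and only if $\eta_n=o(n^{1-2\alpha(d-1)})$. In that case $n^{(d-1)/2}(\hat\theta_t-\theta_t)\to N(0,1/J_t(0))$ in distribution, as for exact observations.*

PROOF. By Lemma A.1, $\delta/G^{(t)}\asymp\delta\Pi^a$. This is at most $C\delta n^{a(d-1)}$ everywhere, and at least $c\delta n^{a(d-1)}$ on a fixed proportion of $\mathbb T^{d-1}$. As $J_t$ is continuous and strictly decreasing, $V_t\sim J_t(0)n^{d-1}$ exactly when $\delta n^{a(d-1)}=\eta_nn^{2\alpha(d-1)-1}\to0$. □

For $\alpha=3/2$ and $\eta=0$, Theorem 8 of [6] states that the Fisher information for $\theta_t$ is $n^{d-1}(2\theta_t+5)/\theta_t^2+O(n^{d-2})$. So for $\alpha=3/2$ the limiting variance in Corollary 1 is $\theta_t^2/(2\theta_t+5)$, for every $d\ge2$.

To state the result for a fixed error variance, let $B_k$ be the density of a sum of $k$ independent uniform variables on $[0,1]$, and let $\Psi=(\log\Gamma)''$. Put

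$$\Lambda_k=\pi^{-k}\{(2\pi)^k\phi^d/\eta\}^{1/a},\qquad g^*(s)=2\pi\sum_{j\in\mathbb Z}|s+2\pi j|^{-a},$$

$$V_0=\frac2{a^3}\,\Gamma\Big(\frac1a\Big)\Gamma\Big(2-\frac1a\Big)\Big\{\Psi\Big(\frac1a\Big)+\Psi\Big(2-\frac1a\Big)\Big\}\Lambda_dB_d(d/a)\,n^{d/a}(\log n)^{d-1}.$$

COROLLARY 2. *Under the assumptions of Theorem 7, let $\eta>0$ be fixed and let all parameters be estimated. Then*

$$\Big(V_0^{1/2}(\hat\alpha-\alpha),\ (N/2)^{1/2}(\hat\eta/\eta-1),\ V_1^{1/2}(\hat\theta_1-\theta_1),\dots,V_d^{1/2}(\hat\theta_d-\theta_d)\Big)\to N(0,I)$$

*in distribution, and $\hat\phi-\phi=(2\phi/a)(\hat\alpha-\alpha)\log n+O_P(V_0^{-1/2})$. For $1\le t\le d$,*

$$V_t\sim\begin{cases}n^{d-1}J_t(0),&\alpha<\frac1{2d-2},\\[6pt]\displaystyle\Big(\frac n{2\pi}\Big)^{d-1}\int_{[-\pi,\pi]^{d-1}}J_t\Big(\frac\eta{\phi^d\prod_{l=1}^{d-1}g^*(s_l)}\Big)ds,&\alpha=\frac1{2d-2},\\[10pt]\displaystyle n^{d/a}(\log n)^{d-2}\,\Lambda_{d-1}B_{d-1}(d/a)\int_0^\infty J_t(s^a)\,ds,&\alpha>\frac1{2d-2}.\end{cases}$$

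PROOF. For large $n$ we have $L=\eta^{-1/a}n^{d/a}$, $v=1$ and $y=\tilde\eta/\eta-1$. Also $M\asymp V_0=o(N)$. Since $\sqrt Nh_3=1-G_0/F_0$ and $\int(G_0/F_0)^2d\mu\le CM$, we get $(W_n)_{33}\to1/2$. Hölder's inequality with exponents $4/3$ and $4$, (8) and Lemma A.2 give $(W_n)_{i3}=O((M/N)^{1/4})$ for $i=1,2$. Appendix B shows that

$$4M\{(W_n)_{22}-(W_n)_{12}^2/(W_n)_{11}\}\sim V_0.\tag{16}$$

As $b=2(\tilde\alpha-\alpha)$, the joint limit follows from Theorems 4 and 7(iii). The statement about $\hat\phi$ follows from $d\log(\hat\phi/\phi)=\hat u+\hat b\log L$.

The first formula for $V_t$ is Corollary 1. In the second case $a(d-1)=d$. Substitute $\omega=ns$ in (12), and use bounded convergence together with $n^ag_{a,\theta}(ns)\to g^*(s)$ for $0<|s|\le\pi$. The third formula is proved in Appendix B. □

## APPENDIX A

LEMMA A.1. *Write $g=g_{a,\theta}$. The following hold uniformly over $\omega\in\mathbb T^1$ and over $(a,\theta)$ in compact subsets of $(1,\infty)\times(0,\infty)$.*

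(i) *We have $g\asymp\langle\omega\rangle^{-a}$, $-\partial_\theta\log g\asymp\langle\omega\rangle^{-2}$ and $\partial_a\log g=-\log\langle\omega\rangle+O(1)$. The same relations hold for $\bar g$.*

(ii) *Each derivative of $\log g+a\log\langle\omega\rangle$ in $(a,\theta)$ is bounded, and is $O(\langle\omega\rangle^{-2})$ if it involves $\theta$. Both $\partial_\omega\log g$ and $\partial_\omega\partial_a\log g$ are $O(\langle\omega\rangle^{-1})$.*

(iii) *If $|\omega|\to\infty$ and $|\omega|/n\to0$, then $g\sim2\pi|\omega|^{-a}$ and $\partial_a\log g=-\log|\omega|+o(1)$.*

PROOF. Put $d_j=\{\theta^2+(\omega+2\pi nj)^2\}^{1/2}$ and $y_j=d_j/\langle\omega\rangle$, so that $g=2\pi\langle\omega\rangle^{-a}\sum_jy_j^{-a}$. We have $y_0\asymp1$, and $y_j\asymp|j|n/\langle\omega\rangle\ge|j|$ for $j\ne0$. Thus, for each $p\ge0$,

$$\sum_{j\ne0}y_j^{-a}(1+|\log y_j|)^p\le C_p\langle\omega\rangle/n\le C_p.$$

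Also $\partial_\theta^l\log d_j=O(\langle\omega\rangle^{-2})$ for $l\ge1$, and $\partial_\omega\log d_j=O(\langle\omega\rangle^{-1})$. Termwise differentiation and the identity $-\partial_\theta g=a\theta g_{a+2,\theta}$ give all the assertions about $g$. When differentiating in $\omega$, hold the normalizing factor $\langle\omega\rangle$ at its value at the point considered.

Since $g$ and $-\partial_\theta g$ are tempered, $\bar g\asymp g$ and $-\partial_\theta\bar g\asymp-\partial_\theta g$. Finally, $|\log\langle\omega-h\rangle-\log\langle\omega\rangle|\le|h|$, so (2) gives $\partial_a\bar g+\bar g\log\langle\omega\rangle=O(g)$. □

LEMMA A.2. *Let $1\le k\le d$, with sets and integrals taken in $\mathbb T^k$.*

(i) *The image of $\mu$ under $\Pi$ is a unit mass at $1$ plus the measure on $(1,n^k)$ with density*

$$p_k(s)=\sum_{j=1}^k\binom kj(\log n)^{j-1}B_j\Big(\frac{\log s}{\log n}\Big).$$

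(ii) *For fixed $0<\epsilon\le1$, $\mu\{\epsilon L_k/2\le\Pi\le\epsilon L_k\}\ge c_\epsilon M_k$.*

(iii) *For fixed $1<p<5$,*

$$\mu\{\Pi\le L\}\le\int w^pd\mu\le\int q(\Pi/L_k)^pd\mu\le CM_k,\qquad\int(\beta w)^pd\mu\le CM_{k-1}.$$

(iv) *We have $M_{k-1}/M_k\to0$, $L\le M\le CN$, $m\ge L^{1/2}$ and $L/L_{d-1}\le M/m$.*

PROOF. For $k=1$, the image of $\mu$ under $\log\Pi$ is $e^s$ times the sum of a unit mass at $0$ and Lebesgue measure on $[0,\log n]$. Taking the $k$-fold convolution gives (i).

Put $\lambda_k(s)=\min\{\log s,\log(n^k/s)\}$. Since $B_j(s)\asymp\min(s,j-s)^{j-1}$ on $(0,j)$,

$$c\lambda_k(s)^{k-1}\le p_k(s)\le C\{1+\lambda_k(s)\}^{k-1}.$$

Moreover, $|\lambda_k(sL_k)-\lambda_k(L_k)|\le|\log s|$. For $0.6\epsilon\le s\le0.9\epsilon$ we also have $\lambda_k(sL_k)\ge c$, and hence $\lambda_k(sL_k)\ge c_\epsilon\{1+\lambda_k(L_k)\}$. This proves (ii). The upper bound on $p_k$ gives

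$$\int q(\Pi/L_k)^pd\mu\le L_k^{p/5}+CM_k\int_0^\infty q(s)^p(1+|\log s|)^{k-1}ds\le CM_k.$$

On $\mathbb T^k$ we have $w=\min(1,L_k/\Pi)\le q(\Pi/L_k)$, so the first part of (iii) follows. To bound $\int\langle\omega_t\rangle^{-p}w^pd\mu$, delete the factor $\langle\omega_t\rangle$ from $\Pi$, which can only increase $w$. Then use $\int_{\mathbb T^1}\langle\omega\rangle^{-p}d\mu\le C$ and the first part in dimension $k-1$.

For (iv), note that $M_1=L_1\to\infty$. Let $k\ge2$. If $L>n^{k-1/2}$, then $M_{k-1}/M_k\le n^{-1/2}$. Otherwise $\lambda_{k-1}(L_{k-1})\le\lambda_k(L_k)$, and

$$M_k/M_{k-1}\ge1+\lambda_k(L_k)\ge\min(\log L,\tfrac12\log n)\to\infty.$$

The remaining inequalities follow directly from (4). □

LEMMA A.3. *Let $R_t=R_{a,\theta_t}$, $\dot R_t=\partial_{\theta_t}R_t$ and $J_{t,n}(s)=\tfrac12\operatorname{tr}[\{(R_t+sI)^{-1}\dot R_t\}^2]$. There is a finite nonzero measure $\nu_t$ on a bounded interval $(0,C]$ such that*

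$$J_t(s)=\int\Big(\frac\lambda{\lambda+s}\Big)^2\nu_t(d\lambda)\qquad\forall\,s\ge0.$$

*In particular, $J_t$ is positive, continuous and strictly decreasing. Moreover, $J_{t,n}/J_t\to1$ uniformly on $[0,\infty)$.*

PROOF. We omit the index $t$. The matrices $R$ and $\dot R$ represent integral operators whose kernels are constant on the $n^2$ grid cells. These operators converge to $\mathsf R$ and $\dot{\mathsf R}$ in Hilbert–Schmidt norm, so $J_n(s)\to J(s)$ for $s>0$. The function $J_n$ is decreasing, and $J_n(0)\le C$ by (3) and Lemma A.1. Hence $J(0)\le C$.

The spectral density $f(\omega)=(\theta^2+\omega^2)^{-a/2}$ is positive, so $\mathsf R$ has a complete orthonormal system of eigenfunctions $v_j$ with eigenvalues $\lambda_j>0$. For $s\ge0$,

$$J(s)=\frac12\sum_{j,l}\frac{(\dot{\mathsf R}v_j,v_l)^2}{(\lambda_j+s)(\lambda_l+s)}=\frac12\sum_{j,l}\int_0^1\frac{(\dot{\mathsf R}v_j,v_l)^2\,dx}{\{x\lambda_j+(1-x)\lambda_l+s\}^2}.$$

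This gives the representation, with total mass $J(0)$. The mass is positive because $\dot{\mathsf R}\ne0$.

The functions $\lambda_j^{-1/2}\int_0^1v_j(x)e^{-i\omega x}dx$ form an orthonormal basis of a closed subspace $\mathcal H$ of $L^2(\mathbb R,f\,d\omega)$. This subspace contains $e^{-i\omega x}$ for each $x\in[0,1]$, as a limit of averages over short intervals.

Now $2J(0)$ is the squared Hilbert–Schmidt norm of multiplication by $\partial_\theta\log f$, compressed to $\mathcal H$. Likewise, $2J_n(0)$ is the squared norm of its compression to the span of $e^{-i\omega j/n}$, $1\le j\le n$. Thus $J_n(s)\le J_n(0)\le J(0)$. Letting $n\to\infty$ and then $s\downarrow0$ gives $J_n(0)\to J(0)$.

The $J_n$ are monotone and their limit is continuous and positive, so $J_n/J\to1$ uniformly on bounded intervals. For large $s$, $2s^2J_n(s)=\|\dot R\|_2^2\{1+O(1/s)\}$ uniformly in $n$, and similarly for $J$. Since $\|\dot R\|_2\to\|\dot{\mathsf R}\|_2$, the convergence is uniform on $[0,\infty)$. □

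## APPENDIX B

Let $\eta>0$ be fixed and let $d/a<k\le d$. On $\mathbb T^k$ put $\xi_k=\Pi/(\Lambda_kn^{d/a})$, and let

$$S=\{(\log n)^{1/2}\le\langle\omega_t\rangle\le n(\log n)^{-1/2}\text{ for all }t\}.$$

Let $f$ be continuous on $(0,\infty)$ with $|f|\le Cq^2$. Let $f_n$ be measurable functions on $\mathbb T^k$ with $|f_n|\le Cq(\xi_k)^2$. Suppose that $f_n-f(\xi_k)\to0$ uniformly on $S\cap\{1/K\le\xi_k\le K\}$ for every fixed $K$. We claim that

$$\frac1{n^{d/a}(\log n)^{k-1}}\int f_n\,d\mu\to\Lambda_kB_k(d/a)\int_0^\infty f(s)\,ds.\tag{17}$$

For $f_n=f(\xi_k)$, this follows from Lemma A.2(i) and dominated convergence. Indeed, $p_k(\Lambda_kn^{d/a}s)/(\log n)^{k-1}$ is bounded and tends to $B_k(d/a)$, while the unit mass is negligible. The same bound shows that, for general $f_n$, the region $\xi_k\notin[1/K,K]$ contributes arbitrarily little when $K$ is large.

It remains to discard $\{\xi_k\le K\}\setminus S$. For $k=1$ its measure is eventually at most $(\log n)^{1/2}$. For $k\ge2$, Lemma A.2(i) gives $\mu\{\Pi\le s\}\le Cs(\log n)^{k-2}$ in $\mathbb T^{k-1}$ for all $s>0$. Integrating over the coordinate that violates the definition of $S$ shows that the measure is $O(n^{d/a}(\log n)^{k-3/2})$. This proves (17).

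If $\alpha>1/(2d-2)$, we may take $k=d-1$. By Lemma A.1(iii), $\delta/G^{(t)}\sim\xi_{d-1}^a$ uniformly on $S$. Lemma A.3 gives $J_t(s)\le C(1+s)^{-2}$. Hence (17) applies with $f_n=J_t(\delta/G^{(t)})$ and $f(s)=J_t(s^a)$, and yields the third formula for $V_t$ in Corollary 2.

Now let $\alpha>0$ be arbitrary and take $k=d$. Uniformly on $S$, Lemma A.1(iii) gives

$$\sqrt M\,h_1\sim(1+\xi_d^a)^{-1},\qquad h_2/h_1=c_*-\log\xi_d+o(1),\qquad c_*=-(d/a)\log(2\pi\phi).$$

By (8) and (17), for $i,j\in\{1,2\}$,

$$\frac{M(W_n)_{ij}}{n^{d/a}(\log n)^{d-1}}\to\frac{\Lambda_dB_d(d/a)}2\int_0^\infty\frac{(c_*-\log s)^{i+j-2}}{(1+s^a)^2}\,ds.$$

For $0<p<2a$ define

$$\mathcal M(p)=\int_0^\infty\frac{s^{p-1}\,ds}{(1+s^a)^2}=\frac1a\,\Gamma\Big(\frac pa\Big)\Gamma\Big(2-\frac pa\Big).$$

In the $2\times2$ matrix of integrals above, the Schur complement of the $(1,1)$ entry does not depend on $c_*$. It equals

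$$\mathcal M(1)(\log\mathcal M)''(1)=\frac1{a^3}\,\Gamma\Big(\frac1a\Big)\Gamma\Big(2-\frac1a\Big)\Big\{\Psi\Big(\frac1a\Big)+\Psi\Big(2-\frac1a\Big)\Big\}.$$

This proves (16).
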